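# Implicit Priors of Softmax Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which priors a transformer can hold. A transformer trained on exchangeable data is often treated as a Bayesian predictor, and its prior is read off by letting it extend its own context indefinitely. It has been open whether some choice of weights makes this interpretation exact, and which priors the procedure can return. We consider finitely many labels and covariate values. We first show that a softmax transformer without positional encoding, of any depth and with any weights, is asymptotically correct for only finitely many data distributions. We deduce that the priors of such transformers are exactly the finitely supported measures on the open simplex. Additionally, we prove that a transformer with the martingale property ignores its context, so no transformer that learns is exchangeable. The last result also holds for rotary decoders with smooth activations. The proof treats the multiplicities of repeated tokens as variables and uses a residue argument to show that attention cannot compute their logarithms.

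## 1 Introduction

Transformers are widely used as amortized Bayesian predictors. Examples include prior-data fitted networks (PFNs) (Müller et al., 2022; Hollmann et al., 2025) and transformer neural processes (Nguyen & Grover, 2022). In-context learning in language models has been explained in the same terms (Xie et al., 2022). These networks output predictions and never display a prior. To obtain one, recent work feeds a network its own samples and records the limit of its predictions (Ye & Namkoong, 2024; Nagler & Rügamer, 2025; Ng et al., 2025; Aswadi et al., 2026).

This procedure is justified when the generated sequence is exchangeable or, more generally, when the predictions form a martingale (Berti et al., 2004; Fong et al., 2023). Trained models violate the martingale property in experiments (Falck et al., 2024), and the architectures proposed for exchangeable data do not guarantee exchangeability (Mittal et al., 2025). Exact or approximate forms of these properties therefore enter the theory as assumptions (Fortini et al., 2026; Baker et al., 2026). Two questions have remained open. *Can any choice of weights make a transformer exactly Bayesian? Whether or not it is, which priors can it hold?*

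### 1.1 Background

**Predictive rules.** Let $\mathcal X$ be a finite set of covariate values and $\mathcal Y$ a finite set of at least two labels. An *example* is an element of $\mathcal Z=\mathcal X\times\mathcal Y$. Let $\Theta$ be the set of conditional distributions $\theta(y\mid x)$, a product of simplices. A predictive rule assigns an element $P(w)\in\Theta$ to each context $w=z_1\cdots z_n$. We write $P_n=P(z_1\cdots z_n)$. When $|\mathcal X|=1$, we say that there are *no covariates*.

**Predictive resampling.** Starting from a finite data set, one repeatedly draws a covariate $x_{n+1}$, draws $y_{n+1}\sim P_n(\cdot\mid x_{n+1})$, and appends the pair to the context. We assume that the conditional law of $x_{n+1}$ given the past converges almost surely to some $\nu$. This covers independent draws from the observed covariates. It also covers the Bayesian bootstrap, where $\nu$ is random.

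If $P_n$ converges almost surely, the law of its limit is the *implicit posterior* given the data. For the empty data set it is the *implicit prior*. For a Bayesian predictor these are the actual posterior and prior.

**Repeated tokens.** Tran et al. (2025) proved that distinct attention heads are linearly independent. They repeat one token $L$ times, which turns each head into a rational function of $L$. They then regard $L$ as a real variable and separate the heads by their poles, which lie at values that no context attains.

Apply the same probe to a predictor. On a context with one label $0$ and $L$ labels $1$, a single attention layer outputs log-odds of the form
$$b_0+\sum_{i=1}^H\frac{b_i}{a_i+L},$$
whereas the empirical log-odds are $\log L$. The derivative of $\log L$ has a nonzero residue, and the derivative of a rational function has none. So the two cannot agree on any interval. We extend this comparison to every depth and to every curve of label frequencies.

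### 1.2 Contribution

We answer both questions for the architectures of Section 3, with no genericity assumption on the weights.

1. We prove that a transformer without positional encoding is asymptotically correct for only finitely many distributions. Their number is bounded independently of the weights.
2. We characterize the implicit priors of these transformers. They are finitely supported, and without covariates every finitely supported measure on the open simplex occurs.
3. We show that, for encoders without covariates, the implicit prior always exists with two labels and can fail to exist with three.
4. We prove that a transformer with the martingale property makes the same prediction on every context. This includes rotary decoders of LLaMA type.

**Organization.** Section 2 reviews related work, and Section 3 defines the architectures and their long-context limit. Section 4 gives the finiteness theorem. Sections 5 and 6 apply it to implicit priors and to the martingale property. All proofs are in the supplement.

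## 2 Related Work

**Transformers as Bayesian predictors.** The closest result is that of Nagler (2023). He computes the large-sample limit of a one-layer PFN and traces its bias to a lack of localization in the covariates. That obstruction disappears for finitely many covariate values, so it leaves even coin tossing undecided. Mittal et al. (2025) show that permutation-invariant architectures need not be exchangeable. We show that no weights make them so, unless the context is ignored.

**Attention as a function of multiplicities.** Kim & Kim (2026) use the repeated-token probe to recover attention heads by rational interpolation. The action of attention on empirical measures is standard (Sander et al., 2022), and the $O(1/n)$ influence of one token is due to Hahn (2020). Proposition 3.3 records the forms of these facts that we need.

**Urn processes.** Hill et al. (1980) showed that a two-colour urn with a continuous urn function converges to a fixed point of that function. Pemantle (1990) proved that unstable fixed points are avoided, and Benaïm & Hirsch (1999) used such results to obtain nonconvergence in fictitious play. Our probabilistic arguments follow these works. The new step is to determine which fixed-point sets a transformer can have.

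**Functional transcendence.** Counting transcendence degrees with the theorem of Ax (1971) is a standard way to exclude curves of solutions of exponential systems. To cover GELU we need a version with error functions. It belongs to the family of Ax–Schanuel theorems for differential equations (Blázquez-Sanz et al., 2021), and we prove it directly by Ax's method.

## 3 Transformers on Long Contexts

### 3.1 Log-free circuits

**Definition 3.1 (Log-free circuit).** A *log-free circuit* is a finite straight-line program whose gates are real constants, $+$, $\times$, $\exp$, $\operatorname{erf}$, $\operatorname{ReLU}$ and $t\mapsto t^{-1/2}$. Its domain is the open set of inputs at which every gate $t^{-1/2}$ receives a positive number. A map is *admissible* if it is computed by a log-free circuit that is defined everywhere.

Reciprocals of positive numbers are squares of $t^{-1/2}$. Hence admissible maps include LayerNorm and RMSNorm with $\varepsilon>0$, residual connections, and feed-forward networks with ReLU, GELU, tanh, SiLU or SwiGLU. They also include attention among the features of a single example. Every admissible map is locally Lipschitz.

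### 3.2 Architecture

**Definition 3.2 (Transformer).** The input consists of a fixed finite list of special tokens, the examples $z_1,\dots,z_n$, and a query token $c(x)$. Each token has a fixed embedding. Each of finitely many layers updates the state at position $t$ by
$$
h_t\leftarrow\Psi\left(h_t,\left(\frac{\sum_{s\in A(t)}e^{Q_i(h_t)^\top R^{t-s}K_i(h_s)}\,V_i(h_s)}{\sum_{s\in A(t)}e^{Q_i(h_t)^\top R^{t-s}K_i(h_s)}}\right)_{i=1}^H\right),\tag{1}
$$
where $\Psi,Q_i,K_i,V_i$ are admissible maps that depend on the layer. The prediction is $P_n(\cdot\mid x)=\operatorname{softmax}U(h_{\rm last})$ with $U$ admissible. We allow two masks.

- In an *encoder*, $R=I$. The set $A(t)$ contains all examples, together with a set of other tokens that depends only on the token at $t$.
- In a *decoder*, $A(t)=\{s\le t\}$ and $R$ is orthogonal. A decoder without covariates may omit the query token. In that case $c(x)$ denotes an arbitrary fixed label.

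The transformer is *position-free* if $R=I$ and *rotary* otherwise. For rotary transformers we assume that there are no ReLU gates.

### 3.3 The limit map

We now replace the multiplicities of the examples by real variables. Let $\mu$ be a distribution on $\mathcal Z$. Let $\Gamma$ be the closure of $\{R^j:j\in\mathbb Z\}$, with its Haar probability measure, and put
$$I_i(h,h')=\int_\Gamma e^{Q_i(h)^\top gK_i(h')}\,dg.$$
For each example or query token $c$, start from its embedding $h_c$ and apply the layers
$$
h_c\leftarrow\Psi\left(h_c,\left(\frac{\sum_{z}\mu_z I_i(h_c,h_z)V_i(h_z)}{\sum_z\mu_z I_i(h_c,h_z)}\right)_{i=1}^H\right).\tag{2}
$$
The *limit map* is $f(\mu)(\cdot\mid x)=\operatorname{softmax}U(h_{c(x)})$. It is continuous in $\mu$.

Let $\Lambda$ be the multiplicative group generated by the eigenvalues of $R$. Call a sequence $(z_s)$ *$\mu$-typical* if
$$\frac1n\sum_{s\le n}\lambda^s\left(\mathbf 1\{z_s=z\}-\mu_z\right)\to0\qquad\text{for all }z\in\mathcal Z,\ \lambda\in\Lambda .$$
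For $R=I$, this says that the empirical distribution $\mu_n$ converges to $\mu$.

**Proposition 3.3 (Long-context behaviour).** *For every transformer there are constants $\gamma,C>0$ such that:*

- *(a) every predicted probability is at least $\gamma$;*
- *(b) if $(z_s)$ is $\mu$-typical, the output on $z_1\cdots z_n\,c(x)$ converges to $f(\mu)(\cdot\mid x)$; for encoders, moreover, $\|P_n-f(\mu_n)\|\le C/n$ on every context;*
- *(c) changing the second-to-last example of a context of length $n$ changes the prediction by at most $C/n$.*

## 4 Self-Consistent Distributions of a Transformer

For a distribution $\nu$ on $\mathcal X$, write $(\nu\otimes\theta)(x,y)=\nu(x)\theta(y\mid x)$. The *self-consistent* distributions are
$$\operatorname{Fix}(\nu)=\{\theta\in\Theta: f(\nu\otimes\theta)=\theta\}.$$
At such a distribution, the network recovers its own logits from their exponentials. The next theorem limits how often this can happen.

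**Theorem 4.1 (Log-free circuits do not invert the exponential).** *Let $G$ be a log-free circuit with $r$ inputs and $r$ outputs. Then the equation*
$$\ell=G(e^{\ell_1},\dots,e^{\ell_r})\tag{3}$$
*has finitely many solutions $\ell\in\mathbb R^r$. Their number is bounded independently of the constants in $G$.*

**Theorem 4.2 (Finiteness of self-consistent distributions).**

- *(a) For a position-free transformer, $|\operatorname{Fix}(\nu)|\le N$ for every $\nu$. The bound $N$ depends only on the architecture, $|\mathcal X|$ and $|\mathcal Y|$.*
- *(b) For a rotary transformer, $\operatorname{Fix}(\nu)$ has Lebesgue measure zero. It is finite if there are two labels and no covariates.*

*In both cases $\operatorname{Fix}(\nu)$ is a compact subset of the interior of $\Theta$.*

**Corollary 4.3 (Inconsistency).** *If the examples are i.i.d. with law $\nu\otimes\theta$ and $\theta\notin\operatorname{Fix}(\nu)$, then almost surely $P_n$ does not converge to $\theta$.*

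**Remark 1 (All weights).** A transversality argument can only give finiteness for almost all weights. That would not answer our questions, because training aims at the degenerate case in which $\operatorname{Fix}(\nu)$ contains the support of the training prior. Theorem 4.2(a) holds for all weights. It excludes even a one-parameter family of self-consistent distributions.

**Remark 2 (Ensembles).** Part (a) also holds for an average of the predictions of finitely many position-free transformers. The proof uses only that the prediction is a rational function of the exponentials of the logits.

## 5 Implicit Priors

**Theorem 5.1 (Characterization of implicit priors).**

1. *Run predictive resampling with any transformer, starting from any data set. Almost surely on the event that $P_n$ converges, its limit lies in $\operatorname{Fix}(\nu)$.*
2. *Suppose there are no covariates. A probability measure on $\Theta$ is the implicit prior of some position-free transformer if and only if it is supported on finitely many interior points. One layer with one head suffices to realize every such measure.*

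**Remark 3 (Consequences for uncertainty quantification).** Fix a position-free transformer and a deterministic $\nu$. All of its implicit posteriors are carried by the same set of at most $N$ points. The observed labels can change the masses of these points but not their locations. Under the Bayesian bootstrap, the same holds conditionally on the limiting covariate weights. For rotary transformers and deterministic $\nu$, implicit posteriors are singular with respect to Lebesgue measure.

**Proposition 5.2 (Existence of the limit).** *Consider encoders without covariates. With two labels, $P_n$ converges almost surely for all weights and all initial data. With three labels, there is a one-layer, one-head encoder for which $P_n$ almost surely does not converge.*

**Remark 4 (Role of the softmax read-out).** One attention head with one special token computes $(\alpha_y+n_y)/(\sum_{y'}\alpha_{y'}+n)$, where $n_y$ counts the label $y$. This is the predictive rule of a Dirichlet prior. It is therefore realized exactly if the head is read as a probability vector, or if a logarithm is applied before the softmax. So neither the softmax read-out nor the absence of logarithms can be dropped from our hypotheses.

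## 6 The Martingale Property

A rule without covariates has the *martingale property at $w$* if
$$P(w)=\sum_{b\in\mathcal Y}P(w)_b\,P(wb).$$
Every exchangeable rule has this property at every context.

**Theorem 6.1 (Martingale transformers do not learn).** *Consider a position-free or rotary transformer without covariates. If it has the martingale property at every context that extends a fixed context $w_0$, then it makes the same prediction on all these contexts. In particular, if it generates an exchangeable sequence, that sequence is i.i.d.*

**Remark 5 (Covariates).** Suppose a transformer with covariates equals the posterior predictive of a prior on $\Theta$. Apply Theorem 6.1 to the contexts in which every covariate equals $x$. It shows that $\theta(\cdot\mid x)$ is deterministic under the prior. Since $x$ is arbitrary, the prior is a point mass.

## 7 Conclusion

We showed that the implicit priors of position-free softmax transformers are exactly the finitely supported ones, and that exact Bayesian behaviour is incompatible with learning from the context.

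These results concern exact identities and infinite horizons. They do not prevent a good approximation over a rollout of bounded length. They do not cover continuous labels, nonatomic covariate laws, or attention scores that grow with the context length. For rotary decoders beyond the case of two labels without covariates, we proved that the self-consistent set is null, and we have not proved that it is finite.

## References

- R. Arora, A. Basu, P. Mianjy, A. Mukherjee. Understanding deep neural networks with rectified linear units. ICLR, 2018.
- A. A. E. Aswadi, H. Ma, S. Wei. What does a Bayes-filtered transformer believe? A predictive Monte Carlo approach. arXiv:2607.17060, 2026.
- J. Ax. On Schanuel's conjectures. *Ann. of Math.* 93, 1971.
- G. Baker, V. Pathak, D. Murfet, S. Wei. Elicitation without backpropagation: Steering model behavior by optimizing the latent posterior. arXiv:2607.18804, 2026.
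- M. Benaïm, M. Hirsch. Mixed equilibria and dynamical systems arising from fictitious play in perturbed games. *Games Econom. Behav.* 29, 1999.
- P. Berti, L. Pratelli, P. Rigo. Limit theorems for a class of identically distributed random variables. *Ann. Probab.* 32, 2004.
- D. Blázquez-Sanz, G. Casale, J. Freitag, J. Nagloo. A differential approach to Ax–Schanuel, I. arXiv:2102.03384, 2021.
- T. Bröcker, K. Jänich. *Introduction to Differential Topology*. Cambridge University Press, 1982.
- F. Falck, Z. Wang, C. Holmes. Is in-context learning in large language models Bayesian? A martingale perspective. ICML, 2024.
- E. Fong, C. Holmes, S. Walker. Martingale posterior distributions. *J. R. Stat. Soc. B* 85, 2023.
- S. Fortini, K. Ng, S. Petrone, J. Rousseau, S. Wei. Uncertainty decomposition for Bayes-filtered transformers via Bayesian predictive inference. arXiv:2602.04596, 2026.
- M. Hahn. Theoretical limitations of self-attention in neural sequence models. *TACL* 8, 2020.
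- B. Hill, D. Lane, W. Sudderth. A strong law for some generalized urn processes. *Ann. Probab.* 8, 1980.
- N. Hollmann et al. Accurate predictions on small data with a tabular foundation model. *Nature* 637, 2025.
- S. Kim, I. Kim. Provably learning multi-head attention with queries. arXiv:2608.03294, 2026.
- D. Mittal, A. Li, T. Yen, D. Guetta, H. Namkoong. Architectural and inferential inductive biases for exchangeable sequence modeling. Preprint, 2025.
- S. Müller, N. Hollmann, S. Pineda Arango, J. Grabocka, F. Hutter. Transformers can do Bayesian inference. ICLR, 2022.
- T. Nagler. Statistical foundations of prior-data fitted networks. ICML, 2023.
- T. Nagler, D. Rügamer. Uncertainty quantification for prior-data fitted networks using martingale posteriors. Preprint, 2025.
- K. Ng, E. Fong, D. Frazier, J. Knoblauch, S. Wei. TabMGP: Martingale posterior with TabPFN. Preprint, 2025.
- T. Nguyen, A. Grover. Transformer neural processes. ICML, 2022.
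- R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* 18, 1990.
- R. Pemantle. A survey of random processes with reinforcement. *Probab. Surv.* 4, 2007.
- M. Rosenlicht. On Liouville's theory of elementary functions. *Pacific J. Math.* 65, 1976.
- M. Sander, P. Ablin, M. Blondel, G. Peyré. Sinkformers: Transformers with doubly stochastic attention. AISTATS, 2022.
- V.-H. Tran, T. N. Vo, A. Nguyen The, et al. Equivariant neural functional networks for transformers. ICLR, 2025. arXiv:2410.04209.
- A. Wilkie. A theorem of the complement and some new o-minimal structures. *Selecta Math.* 5, 1999.
- S. M. Xie, A. Raghunathan, P. Liang, T. Ma. An explanation of in-context learning as implicit Bayesian inference. ICLR, 2022.
- N. Ye, H. Namkoong. Exchangeable sequence models quantify uncertainty over latent concepts. Preprint, 2024.

---

# Supplement to "Implicit Priors of Softmax Transformers"

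## A Long-Context Behaviour

### A.1 Proof of Proposition 3.3

Each head outputs a convex combination of values, and all maps in (1) are continuous. By induction on the layers, the states in (1) and (2) lie in compact sets that do not depend on the context or on $\mu$. Hence the logits are bounded, which gives (a). The scores are also bounded, so a position that attends to at least $n$ tokens gives each of them weight $O(1/n)$. All maps are Lipschitz on these compact sets.

**Part (b), encoders.** We claim that each example or query token $c$ has a state within $O(1/n)$ of the state $h_c$ given by (2) at $\mu_n$. This holds for the embeddings. In the induction step, the tokens that are not examples receive total weight $O(1/n)$. Grouping the remaining terms of (1) by example gives (2) up to $O(1/n)$. The claim and the continuity of $f$ give (b).

**Part (b), decoders.** For every continuous function $\varphi$ on $\Gamma$,
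$$\frac1t\sum_{s\le t}\varphi(R^{t-s})\mathbf 1\{z_s=z\}\to\mu_z\int_\Gamma\varphi .\tag{4}$$
To see this, first let $\varphi$ be a polynomial in the matrix entries. Then $\varphi(R^j)$ is a finite linear combination of sequences $\lambda^j$ with $\lambda\in\Lambda$. By typicality we may replace the indicator by $\mu_z$, and the powers of $R$ are equidistributed in $\Gamma$. The general case follows by uniform approximation.

We claim that a token $c$ placed after $z_1\cdots z_n$ has a state that converges to $h_c$ as $n\to\infty$. Assume this for all $c$ at the input of a layer. Divide the numerator and denominator in (1) by $n$. The special tokens and the last position contribute $o(1)$. Replacing the states by their limits changes the averages by $o(1)$. Then (4) gives (2).

**Part (c).** We claim that the state at every position other than the changed one moves by $O(1/n)$. In a decoder, earlier positions do not move at all. Every remaining position, under either mask, gives the changed position weight $O(1/n)$. The claim follows by induction from the Lipschitz bounds. ∎

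### A.2 Limits are self-consistent

**Lemma A.1.** *Let $(z_n)$ be a random sequence of examples. Let $\mathcal E$ be an event on which $P_n\to\theta$ and the conditional law of $z_{n+1}$ given the past converges to $\nu\otimes\theta$, where $\theta$ and $\nu$ may be random. Then $\theta\in\operatorname{Fix}(\nu)$ almost surely on $\mathcal E$.*

*Proof.* For $\lambda\in\Lambda$ and $z\in\mathcal Z$, the variables
$$\lambda^s\big(\mathbf 1\{z_s=z\}-\mathbb P(z_s=z\mid\text{past})\big)$$
are bounded martingale differences. Their averages therefore tend to zero almost surely. Since $\Lambda$ is countable, the sequence is $(\nu\otimes\theta)$-typical almost surely on $\mathcal E$.

If there is a query token, Proposition 3.3(b) gives $\theta=f(\nu\otimes\theta)$. Otherwise, the label $c(x)$ has limiting frequency at least $\gamma$, so it occurs infinitely often. We apply Proposition 3.3(b) along those times. ∎

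Corollary 4.3 and Theorem 5.1(1) are special cases of this lemma.

## B Finiteness of Self-Consistent Distributions

We normalize $\operatorname{erf}(v)=\int_0^ve^{-s^2}ds$, which does not change the class of circuits. We write $\operatorname{td}$ for transcendence degree over $\mathbb C$.

### B.1 Proof of Theorem 4.1

At any solution, each ReLU gate acts as the identity or as zero. So every solution also solves (3) for one of finitely many circuits without ReLU. We may therefore assume that $G$ has no ReLU gates. We also insert, before each gate $\operatorname{erf}(v)$, gates that compute $\exp(-v^2)$.

The solution set $S$ is a real analytic subset of an open set. It is definable in the real field with $\exp$ and $\operatorname{erf}$. This structure is o-minimal, because both functions are Pfaffian on $\mathbb R$ (Wilkie, 1999).

Suppose $S$ is infinite. By o-minimality it has finitely many connected components, so it has a non-isolated point. The curve selection lemma then gives a nonconstant analytic arc $\ell(s)$ in $S$. Along this arc, every gate is a holomorphic germ at $s=0$. Let $F$ be the field generated over $\mathbb C$ by the inputs $e^{\ell_j}$ and all gate values.

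Consider the germs $\ell_1,\dots,\ell_r$ together with the arguments of all $\exp$ gates. Among them, choose a basis $u_1,\dots,u_n$ of their $\mathbb Q$-span modulo constants. Since the arc is nonconstant, $n\ge1$. Let $v_1,\dots,v_m$ represent the nonconstant arguments of the $\operatorname{erf}$ gates up to sign. Because of the inserted gates, each $v_i^2$ lies in $\operatorname{span}_{\mathbb Q}(u_1,\dots,u_n)+\mathbb C$.

We now bound $\operatorname{td}F$ from above.

- Every input and every output of an $\exp$ gate is algebraic over $\mathbb C(e^{u_1},\dots,e^{u_n})$.
- Every output of an $\operatorname{erf}$ gate is constant or equals some $\pm\operatorname{erf}v_i$.
- Every other gate is algebraic over earlier gates.

Hence $\operatorname{td}F\le n+m$.

On the other hand, $F$ contains every $u_a$. The arguments of $\exp$ gates are inputs or gate values, and by (3) each $\ell_j$ is an output of the circuit. The field also contains every $e^{u_a}$ and every $\operatorname{erf}v_i$. Lemma B.1 below gives $\operatorname{td}F\ge n+m+1$, a contradiction. So $S$ is finite.

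As the constants of $G$ vary, the sets $S$ form a definable family of finite sets. In an o-minimal structure, the sizes of the sets in such a family are bounded. ∎

### B.2 Proof of Theorem 4.2

Every distribution $\mu$ has a typical sequence, for instance almost every i.i.d. sample. By Proposition 3.3, all entries of $f(\mu)$ are therefore at least $\gamma$. Since $f$ is continuous, $\operatorname{Fix}(\nu)$ is a compact subset of the interior of $\Theta$.

**Part (a).** When $R=I$, we have $I_i(h,h')=\exp(Q_i(h)^\top K_i(h'))$. Hence the vector of logits
$$g(\mu)=\big(U(h_{c(x)})\big)_{x\in\mathcal X}$$
is computed from $\mu$ by a log-free circuit whose domain contains every distribution. Define
$$G(E)=g(\nu\otimes\theta_E),\qquad\theta_E(y\mid x)=\frac{E_{x,y}}{\sum_{y'}E_{x,y'}}.$$
This is again a log-free circuit, and the weights and $\nu$ enter it only as constants.

If $\theta\in\operatorname{Fix}(\nu)$, then $\ell=g(\nu\otimes\theta)$ satisfies $\theta=\theta_{e^\ell}$. So $\ell$ determines $\theta$ and solves (3). Theorem 4.1 gives the bound.

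**Part (b).** Without ReLU gates, $\theta\mapsto f(\nu\otimes\theta)-\theta$ is real analytic on the connected interior of $\Theta$. It is nonzero near the boundary, so its zero set is null. If $\Theta$ is an interval, the zero set is discrete and compact, hence finite. ∎

### B.3 Auxiliary lemma

**Lemma B.1.** *Let $u_1,\dots,u_n$, with $n\ge1$, be holomorphic germs in one variable that are $\mathbb Q$-linearly independent modulo constants. Let $v_1,\dots,v_m$ be nonconstant holomorphic germs such that $v_i\ne\pm v_j$ for $i\neq j$ and $v_i^2\in\operatorname{span}_{\mathbb Q}(u_1,\dots,u_n)+\mathbb C$. Then*
$$\operatorname{td}\mathbb C\big(u_1,\dots,u_n,\;e^{u_1},\dots,e^{u_n},\;\operatorname{erf}v_1,\dots,\operatorname{erf}v_m\big)\ge n+m+1 .$$

For $m=0$ this is Ax's theorem.

*Proof.* Let $\mathcal M$ be the field of meromorphic germs, with derivative $\partial$. Let $\Omega$ be its space of Kähler differentials over $\mathbb C$. For a subfield $F\supset\mathbb C$, the $\mathcal M$-span of $dF$ has dimension $\operatorname{td}F$. It contains $dh$ exactly when $h$ is algebraic over $F$. The contraction and the Lie derivative along $\partial$ are
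$$\iota(a\,db)=a\,\partial b,\qquad\mathcal L(a\,db)=\partial a\,db+a\,d(\partial b).$$

Forms killed by $\mathcal L$ that are linearly dependent over $\mathcal M$ are already dependent over $\mathbb C$. Indeed, take a shortest relation, normalize one coefficient to $1$, and apply $\mathcal L$. The result is a shorter relation, so all the coefficients have derivative zero.

We use the following residue lemma (Ax, 1971; Rosenlicht, 1976, Proposition 4).

> If $\lambda_1,\dots,\lambda_p\in\mathbb C$ are $\mathbb Q$-linearly independent, $y_b\in\mathcal M^\times$, $h\in\mathcal M$, and $\sum_b\lambda_b\,dy_b/y_b=dh$ in $\Omega$, then every $y_b$ is constant.

**Step 1: the forms.** For a holomorphic germ $u$, put $\omega(u)=d(e^u)/e^u-du$. This form is closed, is $\mathbb Q$-linear in $u$, vanishes for constant $u$, and is killed by $\iota$ and $\mathcal L$. Set
$$\omega_a=\omega(u_a),\qquad\xi_i=\omega(-v_i^2),\qquad E_i=e^{-v_i^2},\qquad t_i=\operatorname{erf}v_i,$$
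$$\eta_i=dt_i-E_i\,dv_i-t_i\,\xi_i .$$
Since $\partial t_i=E_i\,\partial v_i$, we have $\iota\eta_i=0$ and
$$\mathcal L(dt_i-E_i\,dv_i)=\partial v_i\,dE_i-\partial E_i\,dv_i=(\partial t_i)\,\xi_i.$$
Hence $\mathcal L\eta_i=0$. From $dE_i=E_i\xi_i-2v_iE_i\,dv_i$ we also get
$$d\eta_i=\xi_i\wedge\eta_i.\tag{5}$$

Let $F$ be the field in the statement. The germs $v_i$ and $E_i$ are algebraic over $F$. So the $n+m$ forms $\omega_a,\eta_i$ lie in the span of $dF$. They are all killed by $\iota$, whereas $\iota(du_1)\ne0$. It therefore suffices to show that they are linearly independent over $\mathbb C$.

**Step 2: the forms $\omega_a$ are independent.** Suppose $\sum_a\kappa_a\omega_a=0$. Write $\kappa_a=\sum_b\lambda_bn_{ba}$ with integers $n_{ba}$ and $\mathbb Q$-independent $\lambda_b$. The residue lemma shows that each $\exp(\sum_an_{ba}u_a)$ is constant. Hence all $n_{ba}$ vanish, and so do all $\kappa_a$.

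**Step 3: reduction to one exponential.** Suppose that
$$\sum_{i\in J}c_i\eta_i=\zeta\in\operatorname{span}_{\mathbb C}(\omega_1,\dots,\omega_n),\tag{6}$$
where all $c_i\in\mathbb C$ are nonzero and $J$ is nonempty and minimal. Write $\xi_i=\sum_aq_{ia}\omega_a$ with $q_{ia}\in\mathbb Q$. Applying $d$ to (6) and using (5) gives
$$\sum_a\omega_a\wedge\Big(\sum_{i\in J}c_iq_{ia}\eta_i\Big)=0.\tag{7}$$

Wedge (7) with all $\omega_b$ for $b\ne a$. This shows that $\sum_ic_iq_{ia}\eta_i$ lies in the $\mathcal M$-span of the $\omega_b$. It is killed by $\mathcal L$, so it lies in their $\mathbb C$-span. By the minimality of $J$, the number $q_{ia}$ does not depend on $i\in J$.

Thus all $\xi_i$ with $i\in J$ equal one form $\xi$, which is nonzero because $v_i$ is nonconstant. Moreover, $v_i^2=w+a_i$ for one nonconstant germ $w$ and pairwise distinct constants $a_i$.

**Step 4: the contradiction.** Equation (7) now reads $\xi\wedge\zeta=0$, so $\zeta$ is a multiple of $\xi$. The forms $\xi$ and $dv_i$, for $i\in J$, lie in the span of $dw$ and $d(e^w)$. By (6), so does $d\big(\sum_{i\in J}c_it_i\big)$.

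Use $w$ as a local coordinate at a nearby point. We conclude that the function
$$\sum_{i\in J}c_i\operatorname{erf}\sqrt{w+a_i}$$
is algebraic over $\mathbb C(w,e^w)$, and so are its analytic continuations. Continuing once around $w=-a_i$ changes the sign of the $i$-th term and leaves the others unchanged. By subtraction, $\operatorname{erf}\sqrt{w+a_i}$ is algebraic over $\mathbb C(w,e^w)$.

Hence $\operatorname{erf}z$ is algebraic over $\mathbb C(z,e^{z^2})$. This contradicts Liouville's theorem that $\operatorname{erf}$ is not elementary. ∎

## C Implicit Priors

We use two results on bounded processes of the form
$$X_{n+1}=X_n+a_n\big(F(X_n)+\xi_{n+1}+\rho_n\big),$$
where $a_n=1/(n+1)$ or $1/(n+2)$ and the $\xi_n$ are bounded martingale differences.

- **(P1)** (Pemantle, 2007, Corollary 2.7.) Suppose the process is one-dimensional, $F$ is continuous, and $\rho_n=O(1/n)$. Then $X_n$ converges almost surely to the zero set of $F$. If this set is finite, $X_n$ converges to one of its points, because the steps tend to zero.
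- **(P2)** (Pemantle, 1990, Theorem 1.) Suppose $\rho_n=0$, $F$ is $C^2$ near a zero $p$, and $DF(p)$ has an eigenvalue with positive real part. Suppose also that $\mathbb E[(\xi_{n+1}\cdot e)^+\mid\text{past}]$ is bounded below by a positive constant, uniformly over unit vectors $e$. Then $\mathbb P(X_n\to p)=0$.

### C.1 Proof of Theorem 5.1

Part 1 is Lemma A.1. Together with Theorem 4.2(a), it gives the "only if" direction of part 2.

For the converse, let $\pi=\sum_{i=1}^M\pi_i\delta_{\theta_i}$ with all $\pi_i>0$ and distinct interior points $\theta_i$. If $M=1$, use constant logits. Otherwise, choose $v\in\mathbb R^{\mathcal Y}$ and order the points so that $s_i=v\cdot\theta_i$ satisfies $s_1<\dots<s_M$.

**The attention layer.** Embed one special token as $(0,1)$ and each label $y$ as $(v_y,0)$. A head that attends uniformly to the special token and the examples outputs
$$\Big(S_n,\ \frac1{n+1}\Big),\qquad S_n=\frac{v_{y_1}+\dots+v_{y_n}}{n+1}.$$
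Every continuous piecewise linear function with finitely many pieces is a ReLU network (Arora et al., 2018). So the logits can be any such function of this pair.

**Placing the atoms.** Along the curve $\tau\mapsto\log((1-\tau)\theta_i+\tau\theta_{i+1})$, the function $v\cdot\operatorname{softmax}$ has derivative $s_{i+1}-s_i>0$. Its derivative is therefore bounded below by a positive constant along any sufficiently fine inscribed polygon.

Choose a short closed interval inside each gap $(s_i,s_{i+1})$. Define a continuous piecewise linear map $g:\mathbb R\to\mathbb R^{\mathcal Y}$ that traverses the $i$-th polygon on the $i$-th interval and is locally constant elsewhere. Then $g=\log\theta_i$ near $s_i$. Put
$$F(s)=v\cdot\operatorname{softmax}g(s)-s.$$
If the intervals are short enough, $F$ has positive slope on each of them. Its zeros are then the points $s_i$ and one point $r_i$ in each interval. After a small translation of the intervals, no $r_i$ is a breakpoint of $g$.

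With logits $g(S_n)$, the process satisfies
$$S_{n+1}=S_n+\frac{F(S_n)+\xi_{n+1}}{n+2},\qquad\xi_{n+1}=v_{y_{n+1}}-v\cdot P_n .$$
The noise condition of (P2) holds because $v$ is not constant and all label probabilities are bounded below. By (P1) and (P2), from every initial context $S_n$ converges almost surely to some $s_i$. Then $P_n=\theta_i$ for all large $n$.

**Setting the masses.** For a context $w$ of length $T$, let $\sigma(w)$ be the law of the limit when the process starts from $w$. It depends on $w$ only through $S_T$.

Fix $\varepsilon>0$ such that $g=\log\theta_i$ on $[s_i-\varepsilon,s_i+\varepsilon]$ for each $i$. For large $T$, there is a context $w_i$ with $|S_T-s_i|<\varepsilon/2$. Starting from $w_i$, the labels are i.i.d. with law $\theta_i$ until $S_n$ leaves this interval, and
$$S_n-s_i=\frac{(T+1)(S_T-s_i)+\sum_{T<j\le n}(v_{y_j}-s_i)}{n+1}.$$
By Hoeffding's inequality, the probability of ever leaving is at most $\sum_{n>T}2e^{-cn}$, where $c>0$ does not depend on $T$. So $\sigma(w_i)\to\delta_{\theta_i}$ as $T\to\infty$.

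For large $T$, the measure $\pi$ therefore lies in the relative interior of the convex hull of all the $\sigma(w)$. Hence
$$\pi=\sum_{|w|=T}\lambda(w)\sigma(w)$$
for a probability vector $\lambda$ with positive entries. By averaging, we may assume that $\lambda(w)$ depends only on $S_T$. Under the law $\lambda$, the conditional distribution of $y_{n+1}$ for $n<T$ is then positive and depends only on $(n,S_n)$.

The corresponding inputs $(S_n,1/(n+1))$ form a finite set on which the second coordinate exceeds $1/(T+1)$. Add to $g$ a piecewise linear function, supported in small neighbourhoods of these points, so that the network outputs these conditional distributions there. The first $T$ labels now have law $\lambda$, and the rule is unchanged from time $T$ on. The implicit prior is $\pi$. ∎

### C.2 Proof of Proposition 5.2

**Two labels.** Let $X_n$ be the frequency of the label $1$, and regard $f$ as a map of $[0,1]$ to itself. By Proposition 3.3(b), $X_n$ satisfies the hypotheses of (P1) with $F(s)=f(s)-s$. The zero set of $F$ is finite by Theorem 4.2(a). So $X_n$ converges almost surely, and so does $P_n=f(X_n)+O(1/n)$.

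**Three labels.** Let $\mathcal Y=\mathbb Z/3$. Embed the labels as the standard basis vectors, and one special token as $p=(\frac13,\frac13,\frac13)$. Let $X_n$ be the output of a head that attends uniformly to these tokens. Give the label $y$ the logit $-\beta(X_n)_{y-1}$, where $\beta>6$.

A self-consistent $\theta$ satisfies $\theta_y=\phi(\theta_{y-1})$, where $\phi(t)=e^{-\beta t}/Z$ and $Z$ is its normalizer. Each $\theta_y$ is a fixed point of the decreasing map $\phi\circ\phi\circ\phi$, which has only one. Hence $\operatorname{Fix}=\{p\}$. By Lemma A.1, if $P_n$ converges then its limit is $p$ almost surely, and in that case $X_n\to p$ as well.

The process $X_n$ has the form required by (P2) in the plane of the simplex, with $F(\theta)=f(\theta)-\theta$. The eigenvalues of $DF(p)$ are
$$-\tfrac\beta3e^{\pm2\pi i/3}-1,$$
and their real part is $\beta/6-1>0$. The noise condition follows from Proposition 3.3(a). So $X_n\to p$ has probability zero. ∎

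## D The Martingale Property

**Proof of Theorem 6.1.** All contexts in this proof extend $w_0$, and $\|\cdot\|$ is the Euclidean norm.

**Step 1: the increments are $O(1/n)$.** Let $\delta_n$ be the maximum of $\|P(wa)-P(wb)\|$ over contexts $w$ of length $n-1$ and labels $a,b$. The martingale property gives
$$P(wa)-P(wb)=\sum_cP(wa)_c\big[P(wac)-P(wbc)\big]+\sum_c\big[P(wa)_c-P(wb)_c\big]P(wbc).$$
The first sum has norm at most $C/n$ by Proposition 3.3(c). By Proposition 3.3(a), the total variation distance between $P(wa)$ and $P(wb)$ is at most $1-\gamma$. So the second sum has norm at most $(1-\gamma)\delta_{n+1}$, and
$$\delta_n\le C/n+(1-\gamma)\delta_{n+1}.$$
Since $\delta_n\le2$ for all $n$, iteration gives $\delta_n\le C/(\gamma n)$. The vector $P(w)$ is an average of the vectors $P(wb)$, so $\|P_{n+1}-P_n\|\le\delta_{n+1}$.

**Step 2: the limit map is a retraction.** Run predictive resampling from a context $w$ of length $n$. The predictions form a bounded martingale. They converge to a limit $P_\infty$, which lies in $\operatorname{Fix}$ by Lemma A.1. By Step 1,
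$$\operatorname{dist}(P(w),\operatorname{Fix})^2\le\mathbb E\|P_\infty-P(w)\|^2\le\sum_{j>n}\delta_j^2=O(1/n),$$
uniformly in $w$.

Given $\mu\in\Theta$, take a $\mu$-typical sequence that begins with $w_0$. Proposition 3.3(b) expresses $f(\mu)$ as a limit of predictions on contexts of growing length. Since $\operatorname{Fix}$ is closed, $f(\mu)\in\operatorname{Fix}$. Thus $f$ is a continuous retraction of $\Theta$ onto $\operatorname{Fix}$.

**Step 3: there is only one self-consistent distribution.** If the transformer is position-free, $\operatorname{Fix}$ is finite by Theorem 4.2(a). It is also connected, so it is a point.

If the transformer is rotary, $f$ restricts to a smooth map of the open simplex to itself with $f\circ f=f$. On a connected manifold, the image of such a map is a submanifold without boundary (Bröcker & Jänich, 1982, Theorem 5.13). This image is $\operatorname{Fix}$. It is compact, and it is contractible because it is a retract of a convex set. A compact manifold without boundary has nonzero top homology with $\mathbb Z/2$ coefficients. So $\operatorname{Fix}$ has dimension zero and is a point.

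**Step 4: conclusion.** Write $\operatorname{Fix}=\{\theta\}$. For every context $w$, we have $P(w)=\mathbb E[P_\infty]=\theta$. ∎
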